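# Multi-class Margins under Random Projection: A Simplified Proof through Two Determinants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the single-vector multi-class margin theorem of Paisitkriangkrai, Shen, Shi and van den Hengel, and of its companion on margin preservation. The denominator of a projected margin is a geometric mean of two quadratic forms, so it lies between them. The margin can therefore drop only if one of two Gaussian quadratic forms is negative. Markov's inequality bounds these events by a $2\times2$ and a $3\times3$ determinant, and no concentration of lengths is needed. We obtain the published constants for every margin $\gamma\le1$, which covers the range in which the theorems were first stated. For three or more classes we obtain the single-vector theorem for every margin. Without any restriction both statements are false, and we give additive versions that always hold.

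## I. Introduction

A linear multi-class classifier normally stores one coefficient vector per class. RandomBoost [1] stores one vector in total, and tells the classes apart by assigning a Gaussian matrix to each. The main guarantee for this design is [1, Theorem 2]. It says that if $k$ vectors separate $m$ examples with margin $\gamma$, then one vector of dimension logarithmic in $mk$ separates the projected examples with margin close to $\gamma/\sqrt{2k}$. A companion result, [1, Theorem 1], treats the case in which all $k$ vectors are kept and projected. Both go back to Shi, Shen, Hill and van den Hengel [2, Theorems 8 and 9]. They are stated there for $\gamma\in(0,1]$, a hypothesis that [1] omits.

The existing proofs have three layers. Chi-square tail bounds control lengths, a geometric argument passes from lengths to angles, and a union bound passes from angles to margins. We replace the first two layers by one direct estimate.

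This paper contributes the following.

- We derive both theorems from one inequality, Lemma 1, whose proof is a Gaussian integral and two small determinants. The published dimensions, probabilities and margin bounds are retained.
- We treat the denominator that appears in the statement of the single-vector theorem. The arguments in [1], [2] bound a ratio with a different denominator and exchange the two in their last step.
- We show that the hypothesis on $\gamma$ cannot be dropped from either theorem in general. It can be dropped from the single-vector theorem when $k\ge3$.

We first describe the earlier arguments and what we take from them.

## II. Related work

Margins under random projection were studied by Arriaga and Vempala [3] and by Balcan, Blum and Vempala [4]. The proofs closest to ours fall into two groups.

*Through lengths.* These start from the Johnson–Lindenstrauss tail bounds [5]. The proofs in [1], [2] apply them to two unit vectors and their difference, and then compare chords. They assume an acute angle, which the errata to [2] note is unnecessary. Arpit *et al.* [6, Lemma 5] use polarization instead, with four length estimates and three ranges of the cosine. He *et al.* [7] also deduce cosine margins from preserved distances.

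Polarization is short, but it loses in the constant. With distortion $\epsilon$, it bounds a projected cosine of original value $a\ge\epsilon$ from below by $(a-\epsilon)/(1+\epsilon)$. For $a=\gamma/\sqrt{2k}$, this is weaker than the single-vector theorem once $a>(1+3\epsilon)/(3+\epsilon)$. An example is $k=2$, $\gamma=1$, $\epsilon<1/5$.

*Through inner products.* Kabán [8] gives tail bounds for projected dot products that match those for distances. Durrant and Kabán [9], [10] compute and bound the probability that projection flips the sign of a dot product. Tadić, Becker and Neville [11] use rotation invariance to obtain a cosine error of $\epsilon(1-\cos^2\theta)$, for $\epsilon\le0.05$. This is finer than our estimate for nearly parallel vectors.

Our proof belongs to the second group. The first of its two events is a sign flip in the sense of [9], and its exponential-moment bound is the standard Chernoff method. The concatenation of the class vectors is taken from [1], [2]. It is also classical that a correlation is the geometric mean of two regression slopes [12]. What we add is the use of that observation to remove the normalization, together with a determinant bound for the two-term denominator of the single-vector margin. No result cited here is used in the proofs.

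**Notation.** A matrix with $n$ rows is called *Gaussian* if its entries are independent $\mathcal N(0,1/n)$ variables. We write $\cos(p,q)=\langle p,q\rangle/(\|p\|\|q\|)$. The sample $S$ consists of $m$ pairs $(x,y)$ with $y\in\{1,\dots,k\}$, where $k\ge2$. The weak learners' responses $H(x)\in\mathbb R^T$ and the class coefficients $w_1,\dots,w_k\in\mathbb R^T$ are nonzero, and are fixed before any matrix is drawn. All random denominators below are then nonzero almost surely.

## III. Our approach

For $A,B>0$, the number $\sqrt{AB}$ lies between $A$ and $B$. Hence, for real $N$ and for $t$ of either sign,

$$
\frac{N}{\sqrt{AB}}<t\quad\Longrightarrow\quad N-tA<0\ \text{ or }\ N-tB<0. \tag{1}
$$

In a projected margin, $N$, $A$ and $B$ are sums of quadratic forms in the independent rows of a Gaussian matrix. So are $N-tA$ and $N-tB$, whose exponential moments can be computed exactly. The outcome, Lemma 1, is that a loss exceeding $\eta$ has probability at most $2(1+\eta^2)^{-n/2}$.

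### A. Projecting the coefficients and the responses

**Definition 1 (Multi-class margin).** The margin of $w_1,\dots,w_k$ on $S$ is

$$
\gamma=\min_{(x,y)\in S}\ \min_{y'\ne y}\ \big[\cos(w_y,H(x))-\cos(w_{y'},H(x))\big]\in[-2,2].
$$

**Theorem 1 (Margin preservation).** *Let $P\in\mathbb R^{n\times T}$ be Gaussian, and let $\gamma_P$ be the margin computed from the vectors $Pw_r$ and $PH(x)$.*

*(a) For every $\eta\in(0,1)$,*

$$
\Pr(\gamma_P\ge\gamma-2\eta)\ge1-2km(1+\eta^2)^{-n/2}.
$$

*(b) Suppose that $\gamma\le1$. Let $\delta,\epsilon\in(0,1)$ and $n>\frac{12}{3\epsilon^2-2\epsilon^3}\ln\frac{6km}{\delta}$. With probability at least $1-\delta$,*

$$
\gamma_P\ge-\frac{1+3\epsilon}{1-\epsilon^2}+\frac{\sqrt{1-\epsilon^2}}{1+\epsilon}+\frac{1+\epsilon}{1-\epsilon}\,\gamma. \tag{2}
$$

Part (b) is [1, Theorem 1] with the hypothesis $\gamma\le1$ of [2] restored. Part (a) applies to every margin.

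### B. Replacing the coefficients by a single vector

**Definition 2 (Single-vector margin).** For $R=[P_1,\dots,P_k]$ with blocks $P_r\in\mathbb R^{n\times T}$, and for nonzero $v\in\mathbb R^n$, put

$$
\Gamma(v)=\min_{(x,y)\in S}\ \min_{y'\ne y}\ \frac{\langle v,P_yH(x)\rangle-\langle v,P_{y'}H(x)\rangle}{\|v\|\sqrt{\|P_yH(x)\|^2+\|P_{y'}H(x)\|^2}}. \tag{3}
$$

**Theorem 2 (Single-vector multi-class boosting).** *Let $R\in\mathbb R^{n\times kT}$ be Gaussian.*

*(a) There is a fixed unit vector $u\in\mathbb R^{kT}$ such that $v=Ru$ satisfies, for every $\eta\in(0,1)$,*

$$
\Pr\Big(\Gamma(v)\ge\frac{\gamma}{\sqrt{2k}}-\eta\Big)\ge1-2m(k-1)(1+\eta^2)^{-n/2}.
$$

*(b) Suppose that $k\ge3$, or that $k=2$ and $\gamma\le5/4$. Let $\delta\in(0,1]$, $\epsilon\in(0,1)$ and $n>\frac{12}{3\epsilon^2-2\epsilon^3}\ln\frac{6m(k-1)}{\delta}$. There is a fixed unit vector $u$ such that $v=Ru$ satisfies, with probability at least $1-\delta$,*

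$$
\Gamma(v)\ge\frac{-2\epsilon}{1-\epsilon}+\frac{1+\epsilon}{\sqrt{2k}\,(1-\epsilon)}\,\gamma. \tag{4}
$$

Part (b) gives the conclusion of [1, Theorem 2], simultaneously for all examples and all wrong labels. We omit $\epsilon=1$, where (4) is undefined. As in the proof in [1], the vector $v$ depends on $R$. This is necessary, since for a fixed $v$ each ratio in (3) changes sign under $R\mapsto-R$.

### C. Discussion

**Size of the projected space.** By Theorem 2(a), the loss is at most $\eta$ with probability at least $1-\delta$ as soon as

$$
n\ge\frac{2}{\ln(1+\eta^2)}\ln\frac{2m(k-1)}{\delta}.
$$

When $\eta$ and $\gamma/\sqrt{2k}$ are small, the factor before the logarithm is about $2/\eta^2$. The same guarantee from (4) requires about $16/\eta^2$.

**Theorem 1(b) needs $\gamma\le1$.** Multiplied by $1-\epsilon^2$, the right side of (2) tends to $4(\gamma-1)$ as $\epsilon\to1$. For any $\gamma>1$ the right side therefore tends to $+\infty$, whereas $\gamma_P\le2$.

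**Theorem 2(b) needs a restriction when $k=2$.** Let $h$ be a unit vector. Take two examples with responses $h$ and $-h$ and labels $1$ and $2$, and let $w_1=h$, $w_2=-h$. Then $\gamma=2$, and the right side of (4) equals $1$. By Cauchy–Schwarz, $\Gamma(v)\ge1$ forces

$$
\|P_1h-P_2h\|^2\ge\|P_1h\|^2+\|P_2h\|^2,
$$

that is, $\langle P_1h,P_2h\rangle\le0$. This event has probability $1/2$. The unrestricted statement thus fails for every $\delta<1/2$ and every $n$, however $v$ is chosen. The two sides of the last display are the squared denominators that are exchanged in [1], [2].

We do not determine where between $\gamma=5/4$ and $\gamma=2$ the two-class bound (4) first fails. Theorem 2(a) holds throughout.

## IV. Conclusion

Normalized margins can be controlled without first controlling lengths. Implication (1) reduces both margin theorems to the signs of two quadratic forms, each handled by one determinant. The argument recovers the published constants, repairs the last step of the single-vector proof, and gives additive bounds for all margins. It relies on rotation invariance, so other distributions of the entries would need a separate estimate.

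## Appendix A. Proof of Theorem 1

All margins are unchanged by positive rescaling. Throughout the appendices we take $\|w_r\|=1$ and write $h=H(x)/\|H(x)\|$.

**Choice of $\eta$.** In part (b) of both theorems we use $\eta=\frac\epsilon2\sqrt{2-\epsilon}$. Since $(2-\epsilon)(1+\epsilon)^2=4-(1-\epsilon)^2(2+\epsilon)\le4$, we have

$$
\eta\le\min\Big\{\frac{\epsilon}{\sqrt2},\ \frac{\epsilon}{1+\epsilon}\Big\}. \tag{5}
$$

Also $\eta^4/2=\epsilon^4(2-\epsilon)^2/32\le\epsilon^3/16$, because $\epsilon(2-\epsilon)\le1$. Hence $\ln(1+\eta^2)\ge\eta^2-\eta^4/2\ge\epsilon^2/2-\epsilon^3/3$. For any $L\ge1$ it follows that

$$
n>\frac{12}{3\epsilon^2-2\epsilon^3}\ln\frac{6L}{\delta}\quad\Longrightarrow\quad 2L(1+\eta^2)^{-n/2}<\delta. \tag{6}
$$

**Margin preservation.** We show that $\gamma_P\ge\gamma-2\eta$ with the stated probability, and that this implies (2).

*Proof.* (a) With $s=z$, Lemma 1 below says that $\cos(Pu,Pz)\ge\cos(u,z)-\eta$, except with probability at most $2(1+\eta^2)^{-n/2}$. For each example take $z=h$, and let $u$ range over $w_y$ and the vectors $-w_{y'}$ with $y'\ne y$. Outside these $km$ exceptional events, no correct cosine falls by more than $\eta$ and no wrong cosine rises by more than $\eta$.

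(b) Using $\sqrt{1-\epsilon^2}\le1$, $\gamma\le1$ and (5), the right side of (2) is at most

$$
-\frac{1+3\epsilon}{1-\epsilon^2}+\frac1{1+\epsilon}+\gamma+\frac{2\epsilon}{1-\epsilon}=\gamma-\frac{2\epsilon}{1+\epsilon}\le\gamma-2\eta.
$$

Now apply (a), and (6) with $L=km$. ∎

## Appendix B. Proof of Theorem 2

**Single-vector multi-class boosting.** Put $a=\gamma/\sqrt{2k}$. We show that $\Gamma(v)\ge a-\eta$ with the stated probability, and compare this with (4).

*Proof.* (a) We may assume $\gamma\ge0$, since otherwise replacing every $w_r$ by $w_1$ raises the margin to $0$. Let $u=(w_1,\dots,w_k)/\sqrt k$ and $v=Ru$.

Fix an example $(x,y)$ and a label $y'\ne y$. Let $h_r\in\mathbb R^{kT}$ have $h$ in block $r$ and zeros elsewhere, so that $Rh_r=P_rh$. The vectors

$$
z=\frac{h_y-h_{y'}}{\sqrt2},\qquad s=\frac{h_y+h_{y'}}{\sqrt2}
$$

are orthonormal, and $\langle u,z\rangle=\langle w_y-w_{y'},h\rangle/\sqrt{2k}\ge a\ge0$. By the parallelogram law,

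$$
\|Rz\|^2+\|Rs\|^2=\|P_yh\|^2+\|P_{y'}h\|^2.
$$

The ratio in (3) is therefore exactly the ratio in Lemma 1. A union bound over the $m(k-1)$ choices proves (a).

(b) The right side of (4) equals

$$
\tau=a-\frac{2\epsilon(1-a)}{1-\epsilon}.
$$

If $\gamma\le0.9\sqrt k$, then $2(1-a)\ge2-0.9\sqrt2>1/\sqrt2$. Thus $\tau\le a-\eta$ by (5), and the claim follows from (a) and (6) with $L=m(k-1)$.

This covers every $\gamma\le5/4$, and hence the whole range of [2]. Since $\gamma\le2$, it also covers every $k\ge5$. What remains is $k\in\{3,4\}$ with $\gamma>0.9\sqrt k$. That case occurs only when all examples have the same label, and is settled in Appendix C. ∎

Both proofs rest on the next lemma, which in turn uses only the Gaussian integral in Lemma 2.

**Lemma 1.** *Let $R$ be Gaussian with $n$ rows, let $u,z,s$ be unit vectors, and put $c=\langle u,z\rangle$. Assume either that $s=z$, or that $s\perp z$ and $c\ge0$. For every $\eta\in(0,1)$,*

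$$
\Pr\left(\frac{\langle Ru,Rz\rangle}{\|Ru\|\sqrt{(\|Rz\|^2+\|Rs\|^2)/2}}<c-\eta\right)\le2(1+\eta^2)^{-n/2}.
$$

*Proof.* Put $t=c-\eta$, $b=1+\eta^2$, and

$$
N=\langle Ru,Rz\rangle,\qquad A=\|Ru\|^2,\qquad B=\tfrac12\big(\|Rz\|^2+\|Rs\|^2\big).
$$

By (1), it suffices to bound each of $\Pr(N<tA)$ and $\Pr(N<tB)$ by $b^{-n/2}$. In any orthonormal coordinates, the rows $g_1,\dots,g_n$ of $\sqrt nR$ are independent standard normal vectors. We may assume that at least three coordinates are available, by appending zeros to the vectors and independent columns to $R$. Unused coordinates are suppressed.

*The event $N<tA$.* Choose coordinates with $u=(1,0)$ and $z=(c,\beta)$, where $\beta^2\le1$. A row $(\xi_1,\xi_2)$ contributes $2\eta^2\xi_1^2+2\eta\beta\xi_1\xi_2$ to $2\eta n(N-tA)$. So $2\eta n(N-tA)=\sum_ig_i^\top Mg_i$, where

$$
I+M=\begin{pmatrix}1+2\eta^2&\eta\beta\\ \eta\beta&1\end{pmatrix},\qquad \det(I+M)=1+2\eta^2-\eta^2\beta^2\ge b.
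$$

This matrix is positive definite, and Lemma 2 gives the bound.

*The event $N<tB$.* If $s=z$, this is the previous event with $u$ and $z$ exchanged. Otherwise choose coordinates with $z=(1,0,0)$, $s=(0,1,0)$ and $u=(c,\alpha,\beta)$, where $c^2+\alpha^2+\beta^2=1$. A row contributes

$$
2\eta\,\xi_1(c\xi_1+\alpha\xi_2+\beta\xi_3)-\eta t(\xi_1^2+\xi_2^2)
$$

to $2\eta n(N-tB)$. The matrix $M$ of this form satisfies

$$
I+M=\begin{pmatrix}b+\eta c&\eta\alpha&\eta\beta\\ \eta\alpha&b-\eta c&0\\ \eta\beta&0&1\end{pmatrix}.
$$

Since $1\le b$ and $0<b-\eta c\le b$,

$$
\det(I+M)=b^2-\eta^2\big(c^2+\alpha^2+(b-\eta c)\beta^2\big)\ge b^2-\eta^2b=b.
$$

The lower right $2\times2$ block is positive definite and the determinant is positive. So $I+M$ is positive definite, and Lemma 2 applies again. ∎

**Lemma 2.** *Let $g_1,\dots,g_n$ be independent standard normal vectors in $\mathbb R^d$, and let $M$ be symmetric with $I+M$ positive definite. Then*

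$$
\Pr\Big(\sum_ig_i^\top Mg_i\le0\Big)\le\det(I+M)^{-n/2}.
$$

*Proof.* By Markov's inequality and independence, the probability is at most

$$
\mathbb E\,e^{-\frac12\sum_ig_i^\top Mg_i}=\Big((2\pi)^{-d/2}\int_{\mathbb R^d}e^{-\frac12g^\top(I+M)g}\,dg\Big)^n=\det(I+M)^{-n/2}.\qquad∎
$$

## Appendix C. The one-label case of Theorem 2(b)

This appendix is needed only for $k\in\{3,4\}$ and $\gamma>0.9\sqrt k$, so that $\gamma^2>2.43$.

*Only one label occurs.* Suppose that two labels occur, say $1$ and $2$. Taking inner products with an example of each gives

$$
\|3w_1-w_2-2w_3\|\ge3\gamma,\qquad \|3w_2-w_1-2w_3\|\ge3\gamma.
$$

Average the squares and put $\rho=\|w_1+w_2\|$. The parallelogram law gives

$$
9\gamma^2\le\|w_1+w_2-2w_3\|^2+4\|w_1-w_2\|^2\le(\rho+2)^2+4(4-\rho^2)\le\tfrac{64}3.
$$

Then $\gamma^2\le64/27<2.43$, a contradiction. So we may assume that every label is $1$.

*A better vector $u$.* Let $w=(w_1-w_2)/\|w_1-w_2\|$, so that $\langle w,h\rangle\ge\gamma/2$ for every example. Repeat the proof of Theorem 2(a) with the unit vector

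$$
u=\frac{\big((k-1)w,\,-w,\dots,-w\big)}{\sqrt{k(k-1)}},\qquad\text{for which}\qquad\langle u,z\rangle\ge\frac{ka}{2\sqrt{k-1}}\ge\frac{3a}{\sqrt8}.
$$

By (6), $\Gamma(Ru)\ge3a/\sqrt8-\eta$ with probability at least $1-\delta$. This bound exceeds $\tau$ by

$$
\Big(\frac3{\sqrt8}-1\Big)a+\frac{2\epsilon(1-a)}{1-\epsilon}-\eta.
$$

The expression is affine in $a\in[0,\sqrt{2/3}]$, so it suffices to check that it is positive at the endpoints. At $a=0$ this follows from (5). At $a=\sqrt{2/3}$ we use

$$
\frac{\epsilon}{1-\epsilon}\ge\epsilon+\epsilon^2+\epsilon^3\ge\frac{15}{16}\epsilon+\frac32\epsilon^2,\qquad \eta\le\frac{\epsilon}{\sqrt2}\Big(1-\frac\epsilon4\Big),
$$

where the second inequality is $\epsilon(\epsilon-\frac14)^2\ge0$. The expression is then at least

$$
0.049+0.367\Big(\frac{15}{16}\epsilon+\frac32\epsilon^2\Big)-0.708\,\epsilon+0.176\,\epsilon^2\ \ge\ 0.049-0.364\,\epsilon+0.72\,\epsilon^2.
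$$

The last quadratic has negative discriminant, so it is positive. ∎

## References

[1] S. Paisitkriangkrai, C. Shen, Q. Shi and A. van den Hengel, "RandomBoost: Simplified multi-class boosting through randomization," arXiv:1302.0963, 2013.

[2] Q. Shi, C. Shen, R. Hill and A. van den Hengel, "Is margin preserved after random projection?" in *Proc. ICML*, 2012. We refer to the text of arXiv:1206.4651. Errata: cs.adelaide.edu.au/~javen/pub/errata_margin.pdf.

[3] R. I. Arriaga and S. Vempala, "An algorithmic theory of learning: Robust concepts and random projection," *Machine Learning*, vol. 63, pp. 161–182, 2006.

[4] M.-F. Balcan, A. Blum and S. Vempala, "Kernels as features: On kernels, margins, and low-dimensional mappings," *Machine Learning*, vol. 65, pp. 79–94, 2006.

[5] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures & Algorithms*, vol. 22, pp. 60–65, 2003.

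[6] D. Arpit, I. Nwogu, G. Srivastava and V. Govindaraju, "An analysis of random projections in cancelable biometrics," arXiv:1401.4489, 2014.

[7] Y. He *et al.*, "Interpretable differentially private continual learning with prototype-based classifiers," arXiv:2612.01358, 2026, Appendix C.1.

[8] A. Kabán, "Improved bounds on the dot product under random projection and random sign projection," in *Proc. KDD*, 2015.

[9] R. J. Durrant and A. Kabán, "Sharp generalization error bounds for randomly-projected classifiers," in *Proc. ICML*, 2013, pp. 693–701.

[10] A. Kabán and R. J. Durrant, "Structure-aware error bounds for linear classification with the zero-one loss," arXiv:1709.09782, 2017.

[11] T. Tadić, C. Becker and J. Neville, "Node similarities under random projections: Limits and pathological cases," in *Proc. ICLR*, 2025. arXiv:2404.10148.

[12] J. L. Rodgers and W. A. Nicewander, "Thirteen ways to look at the correlation coefficient," *The American Statistician*, vol. 42, pp. 59–66, 1988.
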